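# Tracking a Drifting Minimum in Almost Arbitrary Noise with a Finite Number of Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum of a nonstationary $\mu$-strongly convex functional with $M$-Lipschitz gradient, $M>\mu$, is tracked from its values. These are measured in nonrandom noise with differences bounded by $\sigma$. The algorithm receives $b$ random bits once, for the whole infinite run. In the limit of slow variation of the functional, the minimax mean-square residual is shown to equal $(1/\mu-1/M)\sigma2^{-b}$ up to a factor that lies in $[1/2,1]$ and tends to one as either $b$ or the dimension grows. For a drift speed $A\le\sqrt{\sigma/\mu}$ and a functional allowed to vary at the corresponding rate, it is of order $\sigma2^{-b}/\mu+(\sigma^2A/\mu^2)^{2/5}$, with constants depending on the dimension and $M/\mu$. At a positive drift speed, finitely many bits thus give the same order of accuracy as unlimited randomization. The algorithms constructed are not computationally efficient.

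## 1. INTRODUCTION

Random trial perturbations make it possible to minimize a functional whose values are observed in noise having no statistical properties [1–3]. Vakhitov, Granichin, and Gurevich [4] applied this idea to a drifting minimum and bounded the mean-square residual of the resulting algorithm. Their analysis was extended in [5]. Sharp rates for the stationary problem in such noise are studied in [6, 7]. All these algorithms draw new random variables at every iteration. Deterministic perturbation sequences are also in use [8], but their justification relies on randomness of the noise.

Drift changes the role of randomization. The residual now has a positive lower limit whatever the algorithm does, so an endless supply of randomness may be unnecessary. We ask what accuracy can be maintained forever by an algorithm that tosses a coin only $b$ times.

There are two natural guesses. The noise can be directed against one of the $K=2^b$ outcomes of the tosses, which forces a mean-square residual of order $1/K$. On the other hand, if the outcomes select $K$ orthogonal perturbation sequences, as in pairwise independent sampling [9], one noise sequence can have correlation $1/\sqrt K$ with all of them. We show that the recursion of [4] cannot improve on $1/\sqrt K$, whereas the optimal order is $1/K$ until the limit imposed by the drift is reached. For slow drift we also find the constant, asymptotically in $b$ or in the dimension.

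Related questions have been studied in other fields. Ahlswede [10] reduced the randomness of codes for arbitrarily varying channels, and such channels with feedback are treated in [11]. Langberg [12] combined a short key with hashing, an idea akin to our sign test. Krizanc [13] found the exact value of each random bit in search on a line. To our knowledge, the number of random bits has not been studied in the tracking problem. The drift term in our bound is the one suggested by the stationary rate of [2]. What is new is the dependence on $b$ and the attainability of the drift term with a finite seed.

Section 2 formulates the problem, and Section 3 describes the algorithms. The theorems are stated in Section 4, illustrated in Section 5, and proved in the Appendix.

## 2. FORMULATION OF THE PROBLEM

At the instants $n=1,2,\ldots$ one selects a point $x_n\in\mathbb R^d$ and measures
$$y_n=f_n(x_n)+v_n .$$
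The differentiable function $f_n$, $n\ge0$, has minimum point $\theta_n$. A *problem* is a pair of nonrandom sequences $\{f_n\}$, $\{v_n\}$ satisfying the conditions below. They are those of [4], with the same letters, for nonrandom noise and without the random argument of the functional.

(**A**) $\langle\nabla f_n(x),x-\theta_n\rangle\ge\mu\|x-\theta_n\|^2$.

(**B**) $\|\nabla f_n(x)-\nabla f_n(x')\|\le M\|x-x'\|$.

(**D**) $\|\theta_n-\theta_{n-1}\|\le A$ and, for $n\ge2$, $\;|f_n(x)-f_{n-1}(x)|^2\le C\|x-\theta_{n-2}\|^2+D$.

(**E**) $|v_{2n}-v_{2n-1}|\le\sigma_v$.

We assume throughout that $M>\mu>0$ and $\sigma_v>0$, and denote
$$\kappa=M/\mu,\qquad\omega=1/\mu-1/M,\qquad\sigma=\sigma_v+\sqrt D .$$
We also assume that $\|\theta_0\|\le R$, where $R\ge\sqrt{\sigma/\mu}$ is arbitrary. All these constants are known to the algorithm.

**Definition 1.** A *$b$-bit algorithm* draws, once, a *seed* $k$ uniformly from $\{1,\ldots,K\}$, $K=2^b$. The point $x_n$ is a Borel function of $k,y_1,\ldots,y_{n-1}$, and the estimate $\hat\theta_n$ is a Borel function of $k,y_1,\ldots,y_n$. For $b=\infty$ the seed is an infinite sequence of fair bits.

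**Definition 2.** The *optimal asymptotic boundary* $L_b$ is given by
$$L_b^2=\inf\,\sup\ \limsup_{n\to\infty}E\|\hat\theta_n-\theta_n\|^2,$$
where the infimum is over $b$-bit algorithms and the supremum is over problems.

The problem may thus be adapted to the algorithm, but not to the value of its seed.

## 3. ESTIMATION ALGORITHMS

The algorithm of [4] is
$$x_{2n-1}=\hat\theta_{2n-2}-\beta\Delta_n,\quad x_{2n}=\hat\theta_{2n-2}+\beta\Delta_n,\quad \hat\theta_{2n}=\hat\theta_{2n-2}-\frac{\alpha}{2\beta}\Delta_n(y_{2n}-y_{2n-1}),\tag{1}$$
with $\|\Delta_n\|=1$ and $\hat\theta_{2n-1}=\hat\theta_{2n-2}$. Our algorithms also use only the differences $y_{2n}-y_{2n-1}$. We call such a difference the *reading* of the pair $(x_{2n-1},x_{2n})$. In this section the units of length and value are chosen so that $\mu=\sigma=1$.

*Sign test.* Fix $S\ge\varepsilon>0$ and integers $\Lambda\ge1$, $T\ge K$. An *instance* is a triple $p=(h,u,a)$ with
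$$h=\pm1,\qquad|u_t|\le S,\qquad\varepsilon\le ha_t\le\Lambda\varepsilon,\qquad t=1,\ldots,K+T.$$
At step $t$ the test selects $s_t=\pm1$ and reads $z_t=u_t+s_ta_t$. It must determine $h$.

Let $q$ be the least prime exceeding $\max\{K,4\Lambda+1\}$. In the first $K$ steps, seed $k$ takes $s_k=1$ and $s_t=-1$ for $t\ne k$. It then forms the *label*
$$\ell(p,k)=\Big(k,\ \sum_{t\le K,\,t\ne k}t\lfloor z_t/\varepsilon\rfloor\bmod q,\ \sum_{t\le K,\,t\ne k}t^2\lfloor z_t/\varepsilon\rfloor\bmod q\Big).\tag{2}$$
In the last $T$ steps it uses a fixed sign sequence $\Delta^\ell$ assigned to this label. The perturbation therefore depends on the noise already observed. Put $w_\ell(p)=T^{-1}\sum_{t>K}u_t\Delta^\ell_t$.

Write $p\sim_kp'$ if $p$ and $p'$ have opposite signs $h$ and give seed $k$ the same readings. For an integer threshold $H$, define sets of instances as follows:

- $p\in\mathcal P_1$ if $|w_{\ell(p,k)}(p)|\ge\varepsilon$ for more than $H$ seeds $k$;
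- $p\in\mathcal P_{j+1}$ if, for more than $H$ seeds $k$, there is $p'\in\mathcal P_j$ with $p\sim_kp'$.

If some instance in $\mathcal P_2$ would give the seed the observed readings, the test returns the sign of that instance, preferring $+1$ if both signs occur. Failing that, it does the same with $\mathcal P_1$. Otherwise it returns the sign of $\sum_{t>K}z_t\Delta_t^\ell$. These sets are semialgebraic, so the rule is Borel. The sequences $\Delta^\ell$ and the number $H$ are selected in Lemma 2 of the Appendix.

*Localization stage.* This is a tournament of pairwise tests of the kind used by Le Cam and Birgé [14]. Put $r_*=16\sqrt\kappa$ and $\eta=1/r_*$. The *candidates* of a stage with center $x$ and radius $r$ are the points of the lattice $(\eta r/\sqrt d)\mathbb Z^d$ within $2r$ of $x$. Every two candidates $P,Q$ with $\|P-Q\|\ge r/4$ are compared, in a fixed order.

- If $r\ge r_*$, the pair $(P,Q)$ is read once, and $P$ wins if the reading is positive.
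- If $r<r_*$, the sign test is run with $\varepsilon=r^2/128$, $\Lambda=\lceil800\kappa\rceil$, and $S=1+2\kappa+13\kappa r_*^2$. The pair $(P,Q)$ is read when $s_t=1$, and $(P,P)$ when $s_t=-1$. Here $P$ wins if the answer is $+1$.

Otherwise $Q$ wins. The output is the first undefeated candidate, or the first candidate if all are defeated. Idle measurements make the duration independent of the center.

Both algorithms below work in epochs. Each epoch opens with a *coarse stage* of a fixed radius $r\ge r_*$, centered at the output of the previous coarse stage. The first center is obtained from the origin by successive stages of radii $2^ir,\ldots,2r$, where $2^ir\ge R$. The estimate produced in an epoch is held throughout the next one.

*Algorithm 1 (slow drift).* Take the output of the coarse stage as the origin, and fix a finite set $X\subset\mathbb R^d$ and $\zeta>0$. The next readings are indexed by all tuples $t=(t_1,\ldots,t_K)\in(X\times X)^K$. At index $t$, seed $k$ reads the pair $t_k$ and rounds the result to the nearest $z^k(t)\in\zeta\mathbb Z$.

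Write $f[t_k]=f(Q)-f(P)$ for $t_k=(P,Q)$. A *scenario* is a collection $(f,e,z^1,\ldots,z^K)$ in which $f$ satisfies (**A**), (**B**), its minimum point $\theta(f)$ lies in the ball of radius $r$, and
$$|e(t)|\le\sigma_v,\qquad z^k(t)\in\zeta\mathbb Z,\qquad|z^k(t)-f[t_k]-e(t)|\le\zeta\quad\text{for all }k,t.\tag{3}$$
Only finitely many records $z^k$ occur in scenarios. The estimate is $\psi_k(z^k)$, where the maps $\psi_k$ take values in that ball and minimize the supremum over scenarios of
$$\sum_{k=1}^K\|\psi_k(z^k)-\theta(f)\|^2.\tag{4}$$

*Algorithm 2 (given drift speed).* Fix $\rho\in[2^{-b/2},1]$ and discard bits so that $\rho^{-2}/2<K\le\rho^{-2}$. Let $r_j=2^j\rho$, and let $J$ be the least index with $r_J\ge r_*$. An epoch consists of the coarse stage of radius $r_J$, followed by stages of radii $r_{J-1},\ldots,r_0$, each centered at the preceding output. The tests at radius $r_j$ use $T=K+\lceil2^{-j}\rho^{-4}\rceil$. The last output is the estimate. All tests in all epochs use the same seed.

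## 4. MEAN-SQUARE ACCURACY OF ESTIMATES

We denote $\gamma=\max\{d/(d+1),\,(1+2^{-b/2})^{-2}\}$.

**Theorem 1.** *Let $b<\infty$. Then $L_b^2\ge\gamma\,\omega\sigma2^{-b}$ for all $A,C,D\ge0$, and*
$$\gamma\,\omega\sigma_v2^{-b}\ \le\ \lim_{A,C,D\to0}L_b^2\ \le\ \omega\sigma_v2^{-b}.\tag{5}$$

The limit exists by monotonicity of the class of problems. The upper bound is proved in the following form: the *sum* of the squared residuals over all seeds can be kept below any level exceeding $\omega\sigma_v$, in any dimension.

Algorithm 1 requires extremely slow drift, since its epoch contains $|X|^{2K}$ readings. Algorithm 2 attains the same order with $O(K^2)$ readings per epoch.

**Theorem 2.** *Let $A\le\sqrt{\sigma/\mu}$ and $C\ge\mu^2A^2$. There are $c_1,c_2>0$, depending only on $d$ and $\kappa$, such that for all $0\le b\le\infty$*
$$c_1\left[\frac{\sigma}{\mu}2^{-b}+\Big(\frac{\sigma^2A}{\mu^2}\Big)^{2/5}\right]\le L_b^2\le c_2\left[\frac{\sigma}{\mu}2^{-b}+\Big(\frac{\sigma^2A}{\mu^2}\Big)^{2/5}\right].\tag{6}$$

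The condition on $C$ ensures that the second part of (**D**) permits drift at speed $A$. It is used only in the lower bound. For $A>0$, it follows from (6) that $L_b$ has the same order as $L_\infty$ if and only if $b\ge b^\star-O(1)$, where
$$b^\star=\frac25\log_2\frac{\sqrt{\sigma/\mu}}{A}.$$

**Theorem 3.** *Let $A>0$ and $C\ge\mu^2A^2$. Let algorithm (1) start at $\hat\theta_0=0$ with any constant $\alpha,\beta>0$, and let the unit vectors $\Delta_n$ be any functions of a $b$-bit seed and past observations. Then for some problem*
$$\limsup_{n\to\infty}E\|\hat\theta_n-\theta_n\|^2\ge c(\kappa)\,\frac{\sigma_v}{\mu}\,2^{-b/2},\qquad c(\kappa)>0 .$$

Thus, under the conditions of both theorems and for $D\le\sigma_v^2$, algorithm (1) needs at least $2b^\star-O(1)$ bits to reach the optimal order, however its perturbations are generated.

## 5. EXAMPLE

Let $d=100$, $\mu=2$, $M=4$, and $\sigma_v=1$. By (5), the slow-drift limit of $L_b$ lies between $0.497$ and $0.5$ without randomization. With one random byte it lies between $0.0310$ and $0.0313$.

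In the example of [4] the functional is the squared distance, so $M=\mu$. Letting $M\downarrow\mu$ in (5) shows that the limit is then zero even for $b=0$. For slow drift, random bits are needed only because the shape of the functional is unknown.

The mechanism of Theorem 1 is visible with one bit. Let the readings be $a+e_1$ and $\pm a+e_2$, with the sign given by the seed. The two seeds estimate $a$ with errors $(e_1+e_2)/2$ and $(e_1-e_2)/2$. Their absolute values sum to $\max\{|e_1|,|e_2|\}$, so the noise has to divide its effect between the seeds.

With many seeds and few readings, the sign test cannot do without feedback. Suppose that the seeds use predetermined sequences $s^1,\ldots,s^K\in\{\pm1\}^T$ and that $S\ge\varepsilon\sqrt{2K\ln(16T)}$. Take $a_t=h\varepsilon$ and $u=\varepsilon\sum_kg_ks^k$ with independent fair signs $h,g_1,\ldots,g_K$. Seed $k$ cannot distinguish $(h,g_k)=(1,-1)$ from $(-1,1)$, so it errs with probability at least $1/4$. By Hoeffding's inequality, $\max_t|u_t|>S$ with probability at most $1/8$. Hence some instance misleads at least one eighth of the seeds.

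For large $K$ this applies to the finest stages of Algorithm 2, where $S/\varepsilon$ is of order $K$ and $T$ is of order $K^2$.

## 6. CONCLUSIONS

Under the conditions of Theorem 2, a seed of length logarithmic in the inverse drift speed suffices for tracking with the optimal order of accuracy over an infinite horizon. In the slow-drift limit, each bit halves the mean-square residual, up to the factor $\gamma$.

The results concern information rather than computation. The decision rules involve exhaustive search, and our constant $c_2$ grows at least exponentially with $d$. The dependence of (6) on the dimension and the construction of a simple recurrent algorithm attaining it remain open.

## APPENDIX

**Lemma 1.** *Let $\mu=\sigma=1$ and $A\le1$. Suppose that a stage of radius $r$ starts with its center within $r$ of the minimum, and that the minimum moves by at most $\eta r/2$ during the stage. Let $P^*$ be a lattice point nearest to the minimum at the start.*

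(a) *If $P^*$ wins all its comparisons, the stage is successful, meaning that its output is within $r/2$ of the minimum at its end.*

(b) *If $r\ge r_*$, then $P^*$ wins all its comparisons.*

(c) *If $r<r_*$, the possible readings in each comparison involving $P^*$ form an instance whose sign $h$ selects $P^*$.*

**Proof.** The lattice has covering radius $\eta r/2$. So $P^*$ is a candidate, and $\|P^*-\theta_n\|\le\eta r$ throughout the stage. If $P^*$ always wins, every undefeated candidate is within $r/4$ of it, which gives (a).

Put $g_n=f_n-\min f_n$. By (**A**) and (**B**),
$$\|x-\theta_n\|^2/2\le g_n(x)\le\kappa\|x-\theta_n\|^2/2.$$
Condition (**D**) at $x=\theta_{n-2}$ then gives $|\min f_n-\min f_{n-1}|\le\sqrt D+2\kappa A^2$. Hence the reading of $(P,Q)$ differs from $g_{2n}(Q)-g_{2n-1}(P)$ by at most $1+2\kappa$. For any opponent $P'$ of $P^*$,
$$0\le g_n(P^*)\le r^2/512,\qquad9r^2/512\le g_n(P')\le25\kappa r^2/2.$$
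Since $r_*^2/64=4\kappa>1+2\kappa$, we obtain (b).

For (c), let $u_t$ and $a_t$ be the half-sum and half-difference of the two possible readings. Then $a_t=(g_{2n}(Q)-g_{2n}(P))/2$, and the same inequalities give the required sign and bounds. ∎

**Proof of Theorem 1.**

(1) *Lower bound.* For finitely many points $\theta^j$ and numbers $\tau_j$, put
$$\Phi_\tau(x)=\frac\mu2\|x\|^2+\min_y\Big\{\max_j\big(\tau_j-\mu\langle\theta^j,y\rangle\big)+\frac{M-\mu}2\|x-y\|^2\Big\}.$$
The second term is a Moreau envelope, so it is convex with $(M-\mu)$-Lipschitz gradient. Thus $\Phi_\tau$ satisfies (**A**) and (**B**). Its minimum point is $\theta^i$ whenever
$$\tau_i-\|\theta^i\|^2/\omega\ge\tau_j-\langle\theta^i,\theta^j\rangle/\omega\quad\text{for all }j.\tag{A.1}$$
Indeed, for $x=\theta^i$ the inner minimum is then attained at $y=M\theta^i/(M-\mu)$, and the envelope has gradient $-\mu\theta^i$.

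Let $\Phi$ correspond to $\tau=0$, and let $\Phi^i$ correspond to $\tau_i=\sigma$ with the other $\tau_j$ zero. Then $0\le\Phi^i-\Phi\le\sigma$. Given an algorithm, let $x_n^k$ be the points selected by seed $k$ when it observes $\Phi$ without noise. Define problem $(i,k)$ by
$$\xi_n=(\Phi-\Phi^i)(x_n^k),\qquad f_n=\Phi^i+\frac{\sqrt D}{\sigma}\xi_n,\qquad v_n=\frac{\sigma_v}\sigma\xi_n,$$
with $\xi_0=0$. It satisfies (**D**) and (**E**), and on it seed $k$ sees exactly the values of $\Phi$.

First let $\theta^0,\ldots,\theta^d$ be the vertices of a regular simplex centered at the origin, with $\|\theta^i\|^2=\omega\sigma d/(d+1)$. By (A.1), $\Phi^i$ has minimum point $\theta^i$. Seed 1 gives the same estimate on all problems $(i,1)$. At each instant, therefore, one of them has mean-square residual at least $\|\theta^i\|^2/K$.

Next take just two points, $\theta^0=0$ and $\theta^1$ with $\|\theta^1\|^2=\omega\sigma$. By (A.1), they minimize $\Phi$ and $\Phi^1$, respectively. Put $\delta=\sqrt{\omega\sigma}/(1+\sqrt K)$. At a given instant, either all seeds have residual at least $\delta$ on $\Phi$, or some seed $k$ has residual at least $\sqrt K\delta$ on problem $(1,k)$. In both cases some problem has mean-square residual at least $\delta^2$.

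Each family of problems is finite, so one of its members attains the bound infinitely often. This gives $L_b^2\ge\gamma\omega\sigma/K$.

(2) *Separation of two functions.* Let $f,g$ satisfy (**A**) and (**B**), with minimum points $\theta\ne\theta'$. Put
$$\delta=\|\theta'-\theta\|,\qquad x(s)=\theta+s(\theta'-\theta)/\delta,\qquad\lambda=\mu\delta/(M-\mu).$$
Then
$$\frac d{ds}f(x(s))\ge\min\{\mu s,Ms\},\qquad\frac d{ds}g(x(s))\le\max\{\mu(s-\delta),M(s-\delta)\}.$$
On $[-\lambda,\delta+\lambda]$ the difference of the right-hand sides is a trapezoid of area $\mu\delta(\delta+\lambda)=\delta^2/\omega$. So $f-g$ increases by at least $\delta^2/\omega$ from $x(-\lambda)$ to $x(\delta+\lambda)$.

If $\|\theta\|,\|\theta'\|\le r$, these two points lie in the ball of radius $r(M+\mu)/(M-\mu)$. On that ball all such functions have a common Lipschitz constant. Taking for $X$ a sufficiently fine net of it, we ensure that
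$$\max_{P,Q\in X}(f-g)[(P,Q)]\ge\|\theta(f)-\theta(g)\|^2/\omega-\zeta.\tag{A.2}$$

(3) *Bound on* (4). Let $\pi$ be a distribution on finitely many scenarios. We make one sweep of conditional resampling, as in the Gibbs sampler. Draw scenario number 0 from $\pi$. For $k=1,\ldots,K$, draw scenario number $k$ from $\pi$ conditioned on having the same record $z^k$ as scenario number $k-1$. Denote their first two components by $(f^k,e^k)$.

Every scenario in this chain has law $\pi$. Scenarios $k-1$ and $k$ are conditionally independent and identically distributed given their common record. Therefore
$$E\|\theta(f^{k-1})-\theta(f^k)\|^2=2E_\pi\big\|\theta(f)-E_\pi[\theta(f)\mid z^k]\big\|^2.\tag{A.3}$$
Equality of the records and (3) give
$$(f^{k-1}-f^k)[t_k]\le e^k(t)-e^{k-1}(t)+2\zeta.$$
On summation over $k$ the noise telescopes:
$$\sum_{k=1}^K(f^{k-1}-f^k)[t_k]\le2\sigma_v+2K\zeta\quad\text{for every }t.$$
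Since all tuples $t$ are present, each term can be maximized separately. By (A.2) and (A.3), the conditional means make the $\pi$-average of (4) at most $\omega(\sigma_v+3K\zeta/2)$.

The collections $(\psi_k)$ form a finite-dimensional compact convex set, on which (4) is convex and continuous. By the minimax theorem, for any finite set of scenarios some $(\psi_k)$ keeps (4) at most $\omega(\sigma_v+3K\zeta/2)$ on that set. By compactness, some $(\psi_k)$ does so on all scenarios.

(4) *Tracking.* For $D\le\sigma_v^2$ we may fix the coarse radius $r=16\sqrt{2\kappa\sigma_v/\mu}$, in the original units. Fix also $\zeta$ and $X$. The epoch length is then bounded independently of $A,C,D$.

For small $A$, Lemma 1 and induction show that the minimum stays within $r$ of the latest coarse output. This output does not depend on the seed. For small $C$ and $D$, the functions $f_n$ during the block of indexed readings differ on $X$ from the first of them by at most $\zeta/4$. The records of the $K$ seeds then form a scenario, with $e(t)$ the differences of the noise.

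The drift over two epochs tends to zero with $A$. Hence the limit in (5) is at most $\omega(\sigma_v/K+3\zeta/2)$, and $\zeta$ is arbitrary. ∎

**Lemma 2.** *The sequences $\Delta^\ell$ and the threshold $H$ can be selected so that, on every instance, the fraction of seeds for which the sign test errs is at most*
$$c(\Lambda)\left[\frac{(S/\varepsilon)^{2/3}}K+\exp\Big(-\frac{T\varepsilon^2}{96S^2}\Big)\right].$$

**Proof.** Put $B=4\Lambda+1$. There are $N=Kq^2\le4B^2K^3$ labels.

(1) *Selection of the sequences.* Draw all their entries as independent fair signs. If $W$ is a signed sum of $m$ of the sequences, its entries are independent and $E\exp(W_t^2/4m)\le\sqrt2$. By Markov's inequality, the bound
$$\|W\|^2\le4m\big(T+m\ln(11N/m)\big)$$
fails with probability less than $(m/11N)^m$. There are at most $(5.5N/m)^m$ such sums. So some choice of sequences satisfies the bound for all $m$ and all sums, and we fix it.

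Suppose that $|u_t|\le\xi\lambda$ for all $t$, and that $|\langle u,\Delta^\ell\rangle|\ge\lambda T$ for $m$ labels. For a suitable signed sum, $m\lambda T\le\langle u,W\rangle\le\xi\lambda\sqrt T\|W\|$. Hence $mT\le4\xi^2(T+m\ln(11N/m))$, which implies
$$m\le\nu(\xi):=8\xi^2+11N\exp\big(-T/(8\xi^2)\big).\tag{A.4}$$
Since $T\ge K$, we have $\nu(8\Lambda)\le m_0$ with $m_0$ depending only on $\Lambda$. Let $H$ be the least integer such that
$$H\ge2m_0+2,\qquad H^3>16B^2\nu(2S/\varepsilon).$$

(2) *The set $\mathcal P_3$ is empty.* We first note three consequences of $p\sim_kp'$:

- the numbers $u_t-a_t$ with $t\le K$, $t\ne k$, coincide in the two instances;
- the number $u_k-a_k$ changes by $2(a_k-a'_k)$, so $\lfloor(u_k-a_k)/\varepsilon\rfloor$ changes by a nonzero integer of modulus at most $B$;
- $|u_t-u'_t|\le2\Lambda\varepsilon$ for $t>K$.

Suppose that $p\in\mathcal P_3$. For more than $H$ seeds $k$, select $p_k\in\mathcal P_2$ with $p\sim_kp_k$. For each of them and at least $H$ seeds $j\ne k$, select $p_{kj}\in\mathcal P_1$ with $p_k\sim_jp_{kj}$.

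For each pair $(k,j)$, more than $H$ seeds $i$ have $|w_\ell(p_{kj})|\ge\varepsilon$, where $\ell=\ell(p_{kj},i)$. These labels are distinct. By (A.4) with $\xi=8\Lambda$, at most $m_0$ of them satisfy $|w_\ell(p_{kj})-w_\ell(p)|\ge\varepsilon/2$. Discard those, and also $i=k$ and $i=j$. At least $H^3/2$ triples $(k,j,i)$ remain, and the label of each satisfies $|w_\ell(p)|\ge\varepsilon/2$.

By (2), this label is obtained from $\ell(p,i)$ by adding, modulo $q$,
$$(0,Y,Z)=(0,\ \alpha k+\alpha'j,\ \alpha k^2+\alpha'j^2),\qquad0<|\alpha|,|\alpha'|\le B,$$
with integer $\alpha,\alpha'$. The label determines $i,Y,Z$. Given also $\alpha,\alpha'$, there are at most two solutions $(k,j)$ with $k\ne j$. Indeed, if $\alpha+\alpha'\not\equiv0$, eliminating $j$ gives a quadratic in $k$ with nonzero leading coefficient. If $\alpha+\alpha'\equiv0$, the equations determine $k-j\not\equiv0$ and then $k+j$.

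Each label thus arises from at most $8B^2$ triples. So at least $H^3/(16B^2)>\nu(2S/\varepsilon)$ labels have $|w_\ell(p)|\ge\varepsilon/2$, contrary to (A.4).

(3) *Counting the errors.* Let $p$ be the true instance. A seed $k$ that errs by using $\mathcal P_2$ has $p\sim_kp'$ for some $p'\in\mathcal P_2$. Since $p\notin\mathcal P_3$, there are at most $H$ such seeds.

A seed can use $\mathcal P_1$ only if $p\notin\mathcal P_2$, and then at most $H$ seeds err in this way.

A seed can use the last rule only if $p\notin\mathcal P_1$. Its statistic divided by $T$ is $w_\ell(p)+T^{-1}\sum_{t>K}a_t$, which has sign $h$ when $|w_\ell(p)|<\varepsilon$. Again at most $H$ seeds err.

The total fraction is at most $3H/K$, and the definition of $H$ gives the assertion. ∎

**Proof of Theorem 2.** We take $\mu=\sigma=1$, so that $A\le1$ and $C\ge A^2$. Constants depend only on $d$ and $\kappa$.

(1) *Upper bound.* Since $L_\infty\le L_b$, it suffices to treat finite $b$. A stage contains a bounded number of comparisons, $K\le\rho^{-2}$, and $J\le\log_2(2r_*/\rho)$. So an epoch of Algorithm 2 lasts at most $c_3\rho^{-4}$ steps. Put
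$$\rho=\max\{c_4A^{1/5},2^{-b/2}\},\qquad c_4^5=4c_3/\eta,$$
and suppose first that $\rho\le1$. The drift over two epochs is at most $\eta\rho/2$. By Lemma 1 and induction, all initial and coarse stages are successful.

Fix an epoch and consider the seeds whose first unsuccessful stage has radius $r_j$. Their centers at that stage belong to the lattice of the preceding stage and lie within $r_j$ of the minimum. The number of such centers is bounded by a constant.

For each fixed center, the times and points of all comparisons are fixed. Each comparison involving $P^*$ therefore defines a single instance, independent of the seed. We apply Lemma 2 to each of these instances and add the bounds. This step requires no independence between the center and the seed. Since $Tr_j^4\ge8^j$, the fraction of seeds in question is at most
$$c_5\big(r_j^{-4/3}/K+\exp(-c_68^j)\big).$$

For these seeds the final output is within $2r_j+r_j+\cdots\le4r_j$ of that center. Their residual during the next epoch is thus at most $6r_j$. If all stages succeed, it is at most $\rho$. Consequently, after the first epoch,
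$$E\|\hat\theta_n-\theta_n\|^2\le\rho^2+36c_5\sum_{j<J}\Big(\frac{r_j^{2/3}}K+\rho^24^j\exp(-c_68^j)\Big)\le c_7\rho^2.$$
Here we used $r_j<r_*$ and $1/K<2\rho^2$.

If $c_4A^{1/5}>1$, enlarge $\sigma_v$ until $\sigma=c_4^{10}$. After rescaling, the preceding case applies. It bounds $L_b^2$ by a constant, which suffices because $A>c_4^{-5}$.

(2) *Lower bound.* The term $2^{-b}$ follows from Theorem 1. For the other term we use the standard two-hypothesis method [15]. Let
$$\chi(x)=c_0x^{(1)}(1-\|x\|^2)_+^3,\qquad\varphi_\tau(x)=\frac{\kappa+1}4\|x\|^2+\tau r^2\chi(x/r),\quad|\tau|\le1.\tag{A.5}$$
Here $x^{(1)}$ is the first coordinate, and $c_0=c_0(\kappa)>0$ is so small that $|\chi|\le1$, $\|\nabla\chi\|\le1/2$, and $\|\nabla^2\chi\|\le(\kappa-1)/2$. Then $\varphi_\tau$ satisfies (**A**) and (**B**), and its minimum point $\theta(\tau)$ obeys
$$\theta(-\tau)=-\theta(\tau),\qquad\|\theta(1)\|\ge c_0r/\kappa,\qquad\|\theta(\tau)-\theta(\tau')\|\le r|\tau-\tau'|/2.$$

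For $A>0$ take $T=\lceil A^{-4/5}\rceil$ and $r=A^{1/5}/5$. In successive blocks of $2T+1$ instants, let $\tau_n$ run through $\pm(0,1/T,\ldots,1,\ldots,1/T,0)$, with an independent fair sign for each block. Let $\xi_n$ be independent with density $4\cos^22\pi z$ on $[-1/4,1/4]$. Put
$$f_n=\varphi_{\tau_n}+\gamma_n+\sqrt D\,\xi_n,\qquad v_n=\sigma_v\xi_n,$$
where $\gamma_0=\gamma_1=0$ and $\gamma_n-\gamma_{n-1}=-(\tau_n-\tau_{n-1})r^2\chi(\theta_{n-2}/r)$. Since $\chi$ is odd, $\gamma_n$ does not depend on the signs. The minimum moves by at most $A/10$ per step, and
$$|f_n(x)-f_{n-1}(x)|\le A\|x-\theta_{n-2}\|/10+\sqrt D/2.$$
Every realization is therefore a problem.

Condition on the seed and on everything preceding a block. Reversing the sign of the block shifts each observation, given the earlier ones, by at most $2r^2$. The derivative of the square root of the noise density has squared $L^2$ norm $4\pi^2$. So the Hellinger affinity of the two laws of the observations up to the middle of the block is at least $(1-8\pi^2r^4)^T\ge1/2$.

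The average error probability of any test is at least a quarter of the squared affinity. Thus, at the middle of every block, $\|\hat\theta_n-\theta_n\|\ge c_0r/\kappa$ with probability at least $1/16$. By the reverse Fatou lemma, for some realization the upper limit of this probability, now over the seed alone, is at least $1/16$. Hence $L_b^2\ge c_0^2A^{2/5}/(400\kappa^2)$ for every $b\le\infty$. ∎

**Proof of Theorem 3.** Again take $\mu=\sigma=1$. Let $f_n=\varphi_1$ from (A.5) with $r=\min\{\beta,1\}$, and let $v_n=0$. This function is constant on the sphere $\|x\|=\beta$, so algorithm (1) never leaves the origin. Its squared residual is at least $(c_0r/\kappa)^2$. For $\beta\ge1$ this proves the theorem.

For $\beta<1$, fix a unit vector $e$ and consider two problems with $\theta_0=0$ and
$$\theta_{2n-1}=\theta_{2n}=\pm\min\{nA,\sigma_v/(2\beta)\}\,e,\qquad f_n(x)=\|x\|^2/2-\langle\theta_n,x\rangle+\gamma_n.$$
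The constants $\gamma_n$ are selected so that $f_n-f_{n-1}$ vanishes at $\theta_{n-2}$, which gives (**D**).

Let $x_n^1$ be the points selected by seed 1 on the noiseless function $\|x\|^2/2$, and put $v_n=\|x_n^1\|^2/2-f_n(x_n^1)$. Then $|v_{2n}-v_{2n-1}|\le2\beta\|\theta_{2n}\|\le\sigma_v$. Seed 1 has the same observations in both problems, so one of them has
$$\limsup_{n\to\infty}E\|\hat\theta_n-\theta_n\|^2\ge\sigma_v^2/(4\beta^2K).$$
The larger of the two lower bounds is at least their geometric mean, $c_0\sigma_v/(2\kappa\sqrt K)$. ∎
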